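\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{cite,float,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Nearly tight bounds for nearest neighbor search\\ with convex search trees on random data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many tree-based methods for nearest neighbor search decide whether to enter a node by testing whether the query lies in a convex set stored there. We bound the performance of all trees and forests of this kind when the data are $n$ uniform points on the unit sphere in $\R^d$ and the query is an independent Gaussian. The convex sets may overlap, may depend on the data in any way, and may have unlimited complexity, and each membership test counts as one operation. When $d \ge \ln^3 n$, no such tree of polynomial size beats random guessing by more than a polylogarithmic factor. We also determine the best speedup over linear scan that is possible with constant success probability. For trees of size $S$, where $n^{1+\Omega(1)} \le S \le e^{o(d)}$ and $S$ is at most quasi-polynomial in $n$, it is
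\[
\left( \ln n \cdot n^{\sqrt{8 \ln(S/n)/d}} \right)^{1+o(1)},
\]
and it is attained using only halfspaces.
\end{abstract}

\section{Introduction}

The $k$-d tree \cite{Bentley1975} answers a nearest neighbor query by routing it through a sequence of axis-parallel splits and scanning the data points in the leaf that it reaches. Many repairs have been proposed for its poor accuracy in high dimensions. One can split along random or principal directions, let cells overlap, store points in several leaves, or build a forest (see \cite{DasguptaS2013}). One can also learn the splits from the data and from sample queries \cite{CaytonD2007, KhannaPW2026}. This paper asks how much all such repairs can achieve together.

We use the following model. A \emph{convex search tree} on points $p_1, \dots, p_n \in \R^d$ is a finite rooted tree of any shape. Every node $v$ has a list $L_v \subseteq [n]$, possibly empty, and every node other than the root has a convex set $C_v \subseteq \R^d$. On entering a node, the search scans its list and then enters every child $w$ with $q \in C_w$ (Figure~\ref{fig:search}). The \emph{size} of the tree is the number of nodes plus the total length of the lists. Its \emph{cost} is $s+t$, where $s$ is the expected number of points scanned and $t$ is the expected number of membership tests. Its \emph{recall} is the probability that it returns the nearest neighbor.

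\begin{figure}[H]
\begin{algorithmic}
\Function{search}{$v$, $q$}
  \State compute $\|p_i - q\|$ for each $i \in L_v$
  \For{each child $w$ of $v$}
    \If{$q \in C_w$}
      \State \Call{search}{$w$, $q$}
    \EndIf
  \EndFor
\EndFunction
\end{algorithmic}
\caption{Search in a convex search tree. It starts at the root, and the answer is the closest point scanned.}
\label{fig:search}
\end{figure}

This model contains single-leaf (defeatist) search in every hyperplane tree, however it was trained. It also contains spill trees, virtual spill trees, greedy descent in hierarchical $k$-means, and forests of all of these. Since a neighborhood of a convex set is convex, it contains backtracking with a preset radius in any tree of boxes, balls, or convex hulls. The model is generous: a test may involve a polytope with exponentially many facets, fitted to the whole data set, and it still costs one operation.

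We analyze uniform data on the unit sphere and an independent Gaussian query. Our first result is a non-asymptotic bound on the recall of every convex search tree (Theorem~\ref{thm:recall}). For trees of polynomial size and $d \ge \ln^3 n$, the recall is
\[
\OO\big(x \ln(2 + 1/x)\big), \qquad\text{where}\qquad x = \frac{s + t \ln n \, (\ln\ln n)^2}{n}.
\]
Scanning $s+t$ random points has recall about $(s+t)/n$, so the tree improves on guessing by at most a polylogarithmic factor. The same theorem gives a curse of dimensionality for this model. Fix $\epsilon > 0$, and let $d$ be at least a large constant times $\ln n$ and at most polynomial in $n$. Then constant recall at cost $n^{1-\epsilon}$ requires size $2^{\Omega(d)}$.

We then determine the trade-off between size and cost. For size $S$ with $n^{1+\Omega(1)} \le S \le e^{o(d)}$, put
\begin{equation}\label{eq:Delta}
\Delta = \ln n \, \sqrt{\frac{8 \ln(S/n)}{d}}.
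\end{equation}
If $S$ is at most quasi-polynomial in $n$, the least cost of any fixed recall in $(0,1)$ is
\[
\frac{n}{(e^{\Delta} \ln n)^{1+o(1)}}
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The upper bound uses only halfspaces, so at this precision arbitrary convex tests are no more useful than hyperplanes. For polynomial $S$ in this range, the best speedup is polylogarithmic exactly when $d \in \Omega(\ln^3 n/(\ln\ln n)^2)$.

The closest earlier result is due to Bazzani and Dasgupta \cite{BazzaniD2026}. For product distributions on the cube with marginal densities bounded below, they show that defeatist search in the round-robin $k$-d tree with leaf size $n_0$ has recall $\OO(n_0/n)$ when $d \in \Omega(\log^3 n)$. Their proof conditions on the coordinates that the tree never examines, and a trained tree has no such coordinates. Our results show that their threshold reappears, up to $\ln\ln n$ factors, for the best convex search tree. We do not subsume their theorem, which concerns other distributions, allows any fixed query, and loses no logarithmic factors.

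Lower bounds for broad classes of indexes go back to the analysis of exact search by Weber, Schek, and Blott \cite{WeberSB1998}. The later bounds that we know of control the dependence of the index on the data by limiting its complexity. Pestov \cite{Pestov2013} proves an $\Omega(n^{1/4})$ bound for exact search in metric trees whose decision functions have small VC dimension, and asks what can be said when the cost of those functions is ignored. Communication arguments show that, on specially constructed inputs, a single-path decision tree with short predicates needs exponential size or nearly linear depth \cite{AndoniCP2008, Patrascu2011}. For approximate search, the list-of-points bound of \cite{AndoniLRW2017} assumes data-independent regions, and the bound of \cite{AndoniR2016} for data-dependent hashing assumes partitions described by $n^{1-\Omega(1)}$ bits. That assumption serves to exclude the Voronoi diagram. In our model Voronoi cells are allowed, and what we show is that convex tests cannot lead to them quickly.

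Convexity cannot simply be dropped. Example~\ref{ex:coconvex} shows that if tests may be complements of convex sets, then linear size and cost $\OO(\ln n)$ suffice for $d \ge \ln^2 n$. It also matters that the query distribution is full-dimensional, since every subset of the sphere is the intersection of the sphere with a convex set. The model does not cover graph-based search, or rules in which entry to a node depends on what was found in other branches, such as a global priority queue.

Exact backtracking with a shrinking radius is one such rule, but it fails for a simpler reason. Scale the query to have norm about $1$. If $d$ is at least a large constant times $\ln n$, then with high probability all inner products between distinct vectors among $q, p_1, \dots, p_n$ lie in $[-\frac1{10}, \frac1{10}]$. The midpoint of any two data points is then closer to $q$ than every data point, so no convex cell holding two points can be pruned.

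\section{Preliminaries}

Throughout, $n \ge 32$, the data points $p_1, \dots, p_n$ are iid uniform on the unit sphere of $\R^d$, and $q$ is drawn independently from the standard Gaussian measure $\gamma$. The nearest neighbor of $q$ is the point maximizing $\ip{q}{p_i}$. Multiplying $q$ by a constant changes neither this point nor the model, so the results apply equally to $q \sim N(0, I/d)$, and to iid Gaussian data and queries under angular distance.

A tree may be built from the data by any measurable randomized rule that does not see $q$. A size bound must hold for every outcome, while $s$, $t$, and the recall are averaged over the data, the rule, and the query. We assume that some list is nonempty, so that $s + t \ge 1$.

For a node $v$, let $R_v$ be the set of queries that enter $v$. It is the intersection of the sets $C_w$ on the path to $v$, and is therefore convex. Write
\[
\gamma_v = \gamma(R_v), \qquad h_v = \ln(1/\gamma_v), \qquad m_v = \E[q \mid q \in R_v].
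\]
We call $h_v$ the \emph{height} of $v$. The root has $h_v = 0$ and $m_v = 0$. If $\deg v$ is the number of children of $v$, then $s = \E \sum_v |L_v| \gamma_v$ and $t = \E \sum_v (\deg v) \gamma_v$.

We say that the data are \emph{$(\sigma, B)$-spread} if
\begin{equation}\label{eq:spread}
\sum_{i=1}^n e_i(m)^2 \le B \|m\|^2 \quad\text{for all } m \in \R^d,
\qquad\text{where}\qquad e_i(m) = \big(\ip{m}{p_i} - \sigma \|m\|\big)_+ .
\end{equation}

Let $Q(y)$ be the probability that a standard normal exceeds $y$. The function $-Q'/Q$ is increasing and lies between $y$ and $y+1$ for $y \ge 0$ (the upper bound follows from \cite{Birnbaum1942}). Hence, for $z, y \ge 0$,
\begin{equation}\label{eq:hazard}
Q(z-y) \le e^{y(z+1)} Q(z), \qquad\text{and}\qquad Q(z-y) \ge e^{y(z-y)} Q(z) \ \text{ if } y \le z.
\end{equation}
For a fixed unit vector $u$, the variable $\sqrt d \ip{u}{p_i}$ is symmetric and its even moments are at most those of a standard normal. Thus, for $\beta \in \R$ and $y \ge 0$,
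\begin{equation}\label{eq:subg}
\E\, e^{\beta \sqrt d \ip{u}{p_i}} \le e^{\beta^2/2}, \qquad P\big(\sqrt d \ip{u}{p_i} \ge y\big) \le e^{-y^2/2}.
\end{equation}

\section{Lower Bounds}

Both lower bounds follow from Lemma~\ref{lem:main}, which applies to a fixed tree on a fixed spread data set.

\subsection{Comparison with Random Guessing}

\begin{theorem}\label{thm:recall}
There are absolute constants $c_1, c_2 > 0$ with the following property. Draw $n$ data points uniformly from the unit sphere in $\R^d$, and build from them any convex search tree of size at most $S$. Its recall on an independent Gaussian query is at most $c_1 x \ln(2 + 1/x)$, where
\[
x = \frac{s + t \ln n \, (\ln\ln(nS))^2}{n} \, \exp\left( c_2 \ln n \sqrt{\frac{\ln(nS)}{d}} \right).
\]
\end{theorem}

\begin{proof}
Take $c_2 \ge 8$. If $d < 64 \ln n$ then $x \ge 1$, and if $x \ge 1/e$ the claim is trivial for large $c_1$. So assume that $d \ge 64 \ln n$ and $x < 1/e$.

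Let $H = \ln(nS)$. For $\lambda \in [1, \ln n]$, let $\tau$ be the threshold from Lemma~\ref{lem:threshold}. Let $F$ be the event that the search scans, at a node of height at most $H$, a point with $\ip{q}{p_i} \ge \tau$. Let $G$ be the event of Lemma~\ref{lem:spread} that the data are spread. The search enters a node of height more than $H$ with probability at most $S e^{-H} = 1/n$. The nearest neighbor has inner product less than $\tau$ with probability at most $3e^{-\lambda}$. Therefore
\begin{equation}\label{eq:master}
\text{recall} \le P(F \cap G) + e^{-d} + \frac1n + 3e^{-\lambda}.
\end{equation}

Take $\epsilon = 1$ in Lemma~\ref{lem:spread}, so that $\sigma = \sqrt{8 \ln n/d}$ and $B$ is an absolute constant. Condition on the data and the tree, and apply Lemma~\ref{lem:main}. There $\omega = \OO(\sqrt{\ln n})$. Since $\lambda \le \ln n \le \min(H, d)$, each of the exponents $2\omega^2\sigma^2$ and $\omega\theta_v$ in Lemma~\ref{lem:main} and $4\eta \ln n$ in Lemma~\ref{lem:threshold} is $\OO(\ln n \sqrt{H/d})$. Averaging over the data and the tree gives $P(F \cap G) = \OO(\lambda x)$ if $c_2$ is large enough.

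Since $1/n \le x < 1/e$, we may choose $\lambda = \ln(1/x)$. Every term in \eqref{eq:master} is then $\OO(x \ln(1/x))$.
\end{proof}

The idea behind the next lemma is that a convex region can favor a data point only through its mean. By an inequality of Harg\'e \cite{Harge2004}, conditioning on $R_v$ raises the probability of $\ip{q}{p_i} \ge \tau$ by a factor of at most about $e^{\tau \ip{m_v}{p_i}}$. Call $p_i$ hot at $v$ if this factor may be unusually large. Scanning a point that is not hot is little better than guessing. No point is hot at the root, so it remains to show that one test makes few points hot. Because regions overlap, the means $m_v$ do not form a martingale. We instead write $m_v$ as a sum of logarithmically many increments, as in the proof of the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:main}
Fix $(\sigma, B)$-spread unit vectors $p_1, \dots, p_n$ and a convex search tree on them. Let $\tau \ge 0$ and $H \ge 3$, and put
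\[
\omega = \tau + 1, \qquad \theta_v = \sigma \left( \sqrt{2h_v} + 5\sqrt{H/\ln H} \right).
\]
Let $F$ be the event that the search for $q \sim \gamma$ scans, at a node of height at most $H$, a point with $\ip{q}{p_i} \ge \tau$. Then, for an absolute constant $c$,
\[
P(F) \le c\, Q(\tau)\, e^{2\omega^2\sigma^2} \sum_{v \,:\, h_v \le H} \Big( |L_v| + B \omega^2 (\ln H)^2 \deg v \Big)\, \gamma_v\, e^{\omega \theta_v}.
\]
\end{lemma}

\begin{proof}
Heights do not decrease along a path, so we may delete all nodes of height more than $H$. Let $A_i = \{q : \ip{q}{p_i} \ge \tau\}$. For a node $w$ with parent $u$, let $b_w = h_w - h_u$.

\medskip\noindent\emph{Step 1: decomposing the means.}
Let $J = \lfloor \log_2(H/\ln H) \rfloor$, and draw $\zeta$ uniformly from $[0, 2^J)$. The \emph{rank} of a node $w$ with parent $u$ is the number of $j \in \{0, \dots, J\}$ for which $(h_u, h_w]$ meets the grid $\zeta + 2^j \Z$. The grids are nested, so for $j \le J$ the rank exceeds $j$ exactly when the interval meets $\zeta + 2^j\Z$. This has probability at most $b_w/2^j$. Give the root rank $J+2$.

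For a node $w$ other than the root, let $\alpha(w)$ be its nearest ancestor of larger rank, and let $g_w = h_w - h_{\alpha(w)}$. If $w$ has rank $j \le J$, then $(h_{\alpha(w)}, h_w]$ misses $\zeta + 2^j \Z$, so $g_w \le 2^j$. If $w$ has rank $J+1$, then $\alpha(w)$ is the root and $g_w = h_w \le H$. Hence
\begin{equation}\label{eq:gap}
\E_\zeta [g_w] \le 1 + \sum_{j=1}^{J} 2^j \frac{b_w}{2^{j-1}} + H \frac{b_w}{2^J} \le 1 + 5 b_w \ln H.
\end{equation}
Let $D_w = m_w - m_{\alpha(w)}$. By Lemma~\ref{lem:convex}(b), $\|D_w\|^2 \le 2 g_w$.

For any node $v$, the mean $m_v$ is the sum of $D_w$ over the non-root nodes $w$ of the chain $v, \alpha(v), \alpha(\alpha(v)), \dots$. These nodes have distinct ranks. So there are at most $J+2$ of them, and the sum of their norms $\|D_w\|$ is at most
\[
\sqrt{2h_v} + \sum_{j=0}^J \sqrt{2^{j+1}} \le \sqrt{2h_v} + 5\sqrt{H/\ln H}.
\]
Define $W_v(i) = \sum_w e_i(D_w)^2$, where the sum is over \emph{all} non-root nodes $w$ on the path from the root to $v$, including $v$. Since $\ip{D_w}{p_i} \le \sigma\|D_w\| + e_i(D_w)$, Cauchy--Schwarz along the chain gives
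\begin{equation}\label{eq:chain}
\ip{m_v}{p_i} \le \theta_v + \sqrt{(J+2) W_v(i)}.
\end{equation}

\medskip\noindent\emph{Step 2: cold and hot points.}
Draw $U$ uniformly from $(0,1)$, independently of $\zeta$. Say that $i$ is \emph{cold} at $v$ if $\omega^2 (J+2) W_v(i) < U$. In that case $\ip{m_v}{p_i} \le \theta_v + 1/\omega$ by \eqref{eq:chain}. Lemma~\ref{lem:convex}(a) and \eqref{eq:hazard} then give
\begin{equation}\label{eq:cold}
\gamma(R_v \cap A_i) \le \kappa_v \gamma_v, \qquad\text{where}\qquad \kappa_v = 44\, Q(\tau)\, e^{\omega\theta_v + 1}.
\end{equation}
Let $I_w$ be the set of indices that are cold at the parent of $w$ but not at $w$. Given $\zeta$, the event $i \in I_w$ confines $U$ to an interval of length $\omega^2 (J+2) e_i(D_w)^2$. By \eqref{eq:spread} and \eqref{eq:gap},
\begin{equation}\label{eq:count}
\E_{\zeta, U} |I_w| \le 2B\omega^2 (J+2) (1 + 5 b_w \ln H).
\end{equation}

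Suppose that $F$ occurs, so $q \in R_v \cap A_i$ for some $v$ and some $i \in L_v$. Every index is cold at the root. Hence either $i$ is cold at $v$, or $i \in I_w$ for a node $w$ on the path to $v$, in which case $q \in R_w \cap A_i$. For every value of $\zeta$ and $U$ we therefore have
\begin{equation}\label{eq:cut}
P(F) \le \sum_v |L_v| \kappa_v \gamma_v + \sum_{w \ne \text{root}} \ \sum_{i \in I_w} \gamma(R_w \cap A_i).
\end{equation}

\medskip\noindent\emph{Step 3: the contribution of one test.}
Fix $w$ with parent $u$, and write $b = b_w$ and $f_i = e_i(m_w - m_u)$. By Lemma~\ref{lem:convex}(b) and \eqref{eq:spread}, $\|m_w - m_u\|^2 \le 2b$ and $\sum_i f_i^2 \le 2Bb$.

Since $(1 + b/4)^2 \ge b$, at most $2B\omega^2$ indices satisfy $\omega f_i > 1 + b/4$. Any such index in $I_w$ is cold at $u$, so it contributes $\gamma(R_w \cap A_i) \le \gamma(R_u \cap A_i) \le \kappa_u \gamma_u$.

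Every other $i \in I_w$ satisfies
\[
\omega \ip{m_w}{p_i} \le (\omega\theta_u + 1) + \omega\sigma\sqrt{2b} + (1 + b/4) \le \omega\theta_u + 2 + 2\omega^2\sigma^2 + b/2,
\]
where we used $\omega\sigma\sqrt{2b} \le b/4 + 2\omega^2\sigma^2$. Applying Lemma~\ref{lem:convex}(a) and \eqref{eq:hazard} to $R_w$, and using $\gamma_w = e^{-b}\gamma_u$, we get
\[
\gamma(R_w \cap A_i) \le e^{1 + 2\omega^2\sigma^2}\, e^{-b/2}\, \kappa_u \gamma_u .
\]
By \eqref{eq:count}, $e^{-b/2}\, \E|I_w| = \OO(B\omega^2 (\ln H)^2)$ uniformly in $b$. The two cases together give
\[
\E_{\zeta, U} \sum_{i \in I_w} \gamma(R_w \cap A_i) = \OO\Big( B\omega^2 (\ln H)^2\, e^{2\omega^2\sigma^2}\, \kappa_u \gamma_u \Big).
\]
The lemma follows by averaging \eqref{eq:cut} over $\zeta$ and $U$.
\end{proof}

\subsection{Size--Cost Lower Bound}

For constant recall, Lemma~\ref{lem:main} also gives the correct constant in the exponent.

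\begin{theorem}\label{thm:lower}
Fix $\epsilon, \delta \in (0,1)$. Let $n \to \infty$ with $S \ge n^{1+\delta}$ and $\ln S = o(d)$, and let $\Delta$ be as in \eqref{eq:Delta}. For uniform data on the sphere and an independent Gaussian query, every convex search tree with size at most $S$ and recall at least $\delta$ has cost
\[
s + t = \Omega\left( \frac{n}{e^{(1+\epsilon)\Delta}\, \ln n \, (\ln\ln S)^2} \right),
\]
where the implied constant depends only on $\epsilon$ and $\delta$.
\end{theorem}

\begin{proof}
Let $\ell = \ln(S/n)$ and $H = \ln(nS)$. The hypotheses give $\ln n \le H = \OO(\ell)$ and $\ell = o(d)$. Consequently
\[
\Delta = o(\ell), \qquad \frac{\ln^2 n}{d} = o(\Delta), \qquad \frac{\ln n}{\sqrt d} = o(\Delta).
\]
Use \eqref{eq:master} with $\lambda = \ln(6/\delta)$, taking $\sigma = (1+\epsilon)\sqrt{2\ln n/d}$ in Lemma~\ref{lem:spread}. It shows that $P(F \cap G) \ge \delta/2 - o(1)$.

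We bound the same probability from above using Lemma~\ref{lem:main}. By Lemma~\ref{lem:threshold}, $Q(\tau) e^{2\omega^2\sigma^2} \le \lambda e^{o(\Delta)}/n$ and $\omega \le \sqrt{2\ln n} + 1$. The latter implies that, uniformly over nodes of height at most $H$,
\[
\omega\theta_v \le (1+\epsilon) \Delta \sqrt{h_v/\ell} + o(\Delta).
\]
The nodes with $(1+\epsilon)\ell < h_v \le H$ have $\omega\theta_v = \OO(\Delta)$, and the sum of $(|L_v| + \deg v)\gamma_v$ over these nodes is at most $S e^{-(1+\epsilon)\ell} = n e^{-\epsilon\ell}$. Their total contribution is therefore $\OO(e^{-\epsilon\ell + \OO(\Delta)} \ln n \, (\ln H)^2) = o(1)$. The remaining nodes have $\omega\theta_v \le (1 + 2\epsilon + o(1))\Delta$. Averaging over the data and the tree,
\[
\frac{\delta}{2} - o(1) \le \OO\left( e^{(1+3\epsilon)\Delta}\, \frac{(s+t) \ln n \, (\ln H)^2}{n} \right).
\]
Since $H \le 2\ln S$, replacing $\epsilon$ by $\epsilon/3$ proves the theorem.
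\end{proof}

The next example shows that these bounds fail badly if the search may enter a node when the query lies \emph{outside} a convex set.

\begin{example}\label{ex:coconvex}
Let $n$ be large and $d \ge \ln^2 n$. Take $\tau$ from Lemma~\ref{lem:threshold} with $\lambda = 6$, so that $Q(\tau) = \OO(1/n)$. Place the data points at the leaves of a balanced binary tree. Enter a node if some point $p_i$ below it has $\ip{q}{p_i} \ge \tau$. This test is the complement of a convex polyhedron. The expected number of points with $\ip{q}{p_i} \ge \tau$ is $nQ(\tau) = \OO(1)$, and the search follows only the paths to those points. The tree thus has size $\OO(n)$, cost $\OO(\ln n)$, and recall at least $1 - 3e^{-6} > 0.99$.
\end{example}

\section{Upper Bounds}

Our construction combines two known ideas. The factor $e^{\Delta}$ comes from asymmetric locality-sensitive filters \cite{BeckerDGL2016, AndoniLRW2017}. The factor $\ln n$ comes from testing a query against the sum of a group of points \cite{IscenFGRJ2018}. The usual analyses of filters lose a factor $n^{o(1)}$, which could exceed the whole speedup here, so we give a direct analysis.

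\subsection{Size--Cost Upper Bound}

\begin{theorem}\label{thm:upper}
Fix $\epsilon, \delta \in (0,1)$. Let $n \to \infty$ with $S \ge n^{1+\delta}$, $\ln S = o(d)$, and $\ln S = n^{o(1)}$. For uniform data on the sphere and an independent Gaussian query, there is a randomized construction of a convex search tree with halfspace tests that, for large $n$, has size at most $S$, recall at least $1-\delta$, and cost
\[
s + t \le \frac{n}{(e^{\Delta} \ln n)^{1-\epsilon}}.
\]
\end{theorem}

\begin{proof}
It suffices to prove, for each $\epsilon < 1/10$, the cost bound $\OO(n e^{-(1-5\epsilon)\Delta} (\ln n)^{\epsilon-1})$. Implied constants may depend on $\epsilon$ and $\delta$. Let $\ell = \ln(S/n)$, so that $\ln n = \OO(\ell)$ and $\ell = o(d)$.

\medskip\noindent\emph{Construction.}
Let $\mu_T$ be the expected maximum of $T$ independent standard normals. Choose a constant $T \ge 2$ with $(1-\epsilon)\sqrt{2\ln T} \le \mu_T \le \sqrt{2 \ln T}$. Define $K$, $M$, and $z$ by
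\[
K = \left\lfloor \frac{(1-\epsilon)\ell}{\ln T} \right\rfloor, \qquad M = K \ln n, \qquad Q(z) = \frac Mn .
\]
Since $M = n^{o(1)}$, we have $z = (1-o(1))\sqrt{2\ln n}$.

Draw independent standard Gaussian vectors $u_{k,j}$ for $k \in [K]$ and $j \in [T]$. Form a complete $T$-ary tree of depth $K$ in which, at level $k$, the query moves to the child $j$ maximizing $\ip{q}{u_{k,j}}$. Each edge is implemented by a path of $T-1$ halfspace tests, so a query almost surely makes at most $KT^2$ tests and reaches one leaf. To the leaf $(j_1, \dots, j_K)$ assign
\[
\bar u = \frac{1}{\sqrt K} \sum_{k=1}^K u_{k,j_k}, \qquad \Lambda = \{ i : \ip{\bar u}{p_i} \ge z \},
\]
and attach there the tree of Lemma~\ref{lem:group} for $\Lambda$. The final structure consists of $N$ copies of this tree, independent given the data, with their roots identified. We choose $N$ below.

Fix $q \ne 0$, and let $\bar u(q)$ and $\Lambda(q)$ belong to the leaf that it reaches in one copy. The choice of leaf depends only on the components of the $u_{k,j}$ along $q$. So for a unit vector $p$ with $r = \ip{q}{p}/\|q\|$,
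\begin{equation}\label{eq:leaf}
\ip{\bar u(q)}{p} = r a + \sqrt{1-r^2}\, Z,
\end{equation}
where $Z$ is standard normal and, independently, $a$ is $K^{-1/2}$ times a sum of $K$ independent maxima of $T$ standard normals. The mean $\bar a = \sqrt K \mu_T$ satisfies $(1-2\epsilon)\sqrt{2\ell} + 2 \le \bar a \le \sqrt{2\ell}$ for large $n$. Since $a$ is a $1$-Lipschitz function of independent standard normals, Gaussian concentration gives $P(|a - \bar a| \ge y) \le 2e^{-y^2/2}$.

\medskip\noindent\emph{Recall.}
Use Lemma~\ref{lem:threshold} with $\lambda = \ln n$, the concentration of $\|q\|$ around $\sqrt d$, and a union bound in \eqref{eq:subg}. With probability $1-o(1)$, the nearest neighbor $p$ satisfies
\[
\ip{q}{p} \ge \sqrt{\ln n}, \qquad (1-\epsilon)\sqrt{2\ln n/d} \le r \le 2\sqrt{\ln n/d}.
\]
Fix a query and data with these properties. With probability at least $1/2$ we have $a \ge \bar a - 2$, and then $ra \ge y_0$, where $y_0 = 2(1-3\epsilon)\sqrt{\ell \ln n/d}$. Note that $y_0 = o(z)$ and $zr^2 = o(y_0)$. By \eqref{eq:leaf} and \eqref{eq:hazard}, $p$ belongs to $\Lambda(q)$ with probability at least
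\[
\frac12\, Q\left( \frac{z - y_0}{\sqrt{1-r^2}} \right) \ge \frac12\, Q(z - y_0 + zr^2) \ge \frac{M}{2n}\, e^{(1-o(1)) y_0 z} \ge \frac{M}{2n}\, e^{(1-4\epsilon)\Delta}.
\]
By Lemma~\ref{lem:group}, one copy scans $p$ with probability at least a constant times this. Hence some
\[
N = \OO\left( \frac nM\, e^{-(1-4\epsilon)\Delta} \right)
\]
gives recall at least $1 - \delta/2 - o(1)$.

\medskip\noindent\emph{Cost.}
Now apply \eqref{eq:leaf} to $p = p_i$ for a fixed index $i$, with the data and the query random. Then $\|q\|$, $r$, $a$, and $Z$ are independent. Considering the two signs of $z - ra$ separately,
\[
P(i \in \Lambda(q) \mid r, a) \le 2Q(z - |ra|) \le \frac{2M}{n}\, e^{(z+1)|ra|}.
\]
Put $X = \sqrt d\, |r|$. We have $\E\|q\|^2 = d$ and $1 + X^2 \le e^X$, and \eqref{eq:subg} gives $\E e^{\beta X} \le 2e^{\beta^2/2}$. Therefore
\begin{align*}
\E \sum_{i \in \Lambda(q)} \big(1 + \ip{q}{p_i}^2\big)
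&\le 2M\, \E \exp\left( X \Big( 1 + \frac{(z+1)|a|}{\sqrt d} \Big) \right) \\
&\le 4eM\, \E \exp\left( \frac{(z+1)^2 a^2}{d} \right) \\
&= \OO\big( M e^{4(z+1)^2 \ell/d} \big) = \OO\big( M e^{o(\Delta)} \big).
\end{align*}
The last line uses $a^2 \le 4\ell + 2(a - \bar a)^2$, the tail bound for $a$, and $(z+1)^2/d \to 0$. By Lemma~\ref{lem:group} and $K = M/\ln n$, one copy has cost
\[
KT^2 + \OO\big( 1 + (\ln n)^{\epsilon-1} M e^{o(\Delta)} \big) = \OO\big( (\ln n)^{\epsilon-1} M e^{o(\Delta)} \big).
\]
Multiplying by $N$ gives the required bound.

\medskip\noindent\emph{Size.}
For a fixed leaf, $\bar u$ is a standard Gaussian vector, so $\E|\Lambda| = M$. The expected size is therefore $\OO(N T^K M) = \OO(n e^{(1-\epsilon)\ell}) = o(S)$. By Markov's inequality the size exceeds $S$ with probability $o(1)$. In that case we output a root listing a single point instead, which lowers the recall by $o(1)$ and adds at most $1$ to the cost.
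\end{proof}

\subsection{Searching a List by Group Tests}

\begin{lemma}\label{lem:group}
Fix $\epsilon \in (0,1)$, the data, and a set $\Lambda \subseteq [n]$. There is a random tree with halfspace tests and size $\OO(1 + |\Lambda|)$ such that, for every $q \in \R^d$, the expected number of tests and scans is
\[
\OO\Big( 1 + (\ln n)^{\epsilon - 1} \sum_{i \in \Lambda} \big(1 + \ip{q}{p_i}^2\big) \Big),
\]
and each $i \in \Lambda$ with $\ip{q}{p_i} \ge \sqrt{\ln n}$ is scanned with probability $\Omega(1)$. The implied constants depend only on $\epsilon$.
\end{lemma}

\begin{proof}
Let $k = \lceil (\ln n)^\epsilon \rceil$ and $D = \lceil 1/\epsilon \rceil$. For each $j \in \{0, \dots, D\}$, cut $\Lambda$ into consecutive blocks of $k^j$ elements, the last of which may be shorter. The blocks of level $D$ are the children of the root. The children of a block of level $j \ge 1$ are the blocks of level $j-1$ inside it, and a block of level $0$ lists its one element. Draw independent uniform signs $\xi_i$, and give the block $I$ the test
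\[
\Big\langle q, \sum_{i \in I} \xi_i p_i \Big\rangle \ge \sqrt{\ln n}.
\]
The size is at most $1 + (D+2)|\Lambda|$.

The root has at most $1 + |\Lambda|/\ln n$ children. By Chebyshev's inequality, a block $I$ passes its test with probability at most $\sum_{i \in I} \ip{q}{p_i}^2/\ln n$, and entering it causes at most $k$ operations at that node. Summing over the blocks of all $D+1$ levels gives the cost bound.

Finally, suppose that $\ip{q}{p_i} \ge \sqrt{\ln n}$, and let $\{i\} = I_0 \subseteq \dots \subseteq I_D$ be the blocks containing $i$. The signed sums over the sets $I_j \setminus I_{j-1}$ are symmetric, and are independent of each other and of $\xi_i$. With probability at least $2^{-D-1}$ they are all nonnegative and $\xi_i = 1$. Then every $I_j$ passes its test and $p_i$ is scanned.
\end{proof}

\section{Technical Lemmas}

We use the following case of Harg\'e's inequality \cite[Theorem~1.1]{Harge2004}. Let $q \sim \gamma$, let $R$ be convex with $\gamma(R) > 0$, and let $m = \E[q \mid q \in R]$. Then, for every convex $f : \R^d \to [0, \infty)$,
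\begin{equation}\label{eq:harge}
\E[f(q - m) \mid q \in R] \le \E f(q).
\end{equation}

\begin{lemma}\label{lem:convex}
Let $R$ and $m$ be as above.
\begin{enumerate}
\item[(a)] For every unit vector $u$ and every $\tau \in \R$, \ $P(\ip{q}{u} \ge \tau \mid q \in R) \le 44\, Q(\tau - \ip{m}{u})$.
\item[(b)] If $R' \subseteq R$ has positive measure and $m' = \E[q \mid q \in R']$, then $\|m' - m\|^2 \le 2\ln(\gamma(R)/\gamma(R'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $y = \tau - \ip{m}{u}$. If $y \le 2$ then $44\,Q(y) \ge 1$. Otherwise let $y' = y - 1/y \ge 3y/4$. The convex function $f(x) = y\,(\ip{x}{u} - y')_+$ is at least $1$ when $\ip{x}{u} \ge y$. By \eqref{eq:harge}, the probability is at most
\[
y \int_{y'}^\infty Q(x)\,dx \le \frac{y}{y'}\, Q(y') \le \frac43\, e^{3/2}\, Q(y) \le 6\,Q(y),
\]
where we used $Q(x) \le -Q'(x)/x$ and \eqref{eq:hazard}.

For (b), let $u = m' - m$. By Jensen's inequality and \eqref{eq:harge},
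\[
e^{\|u\|^2} \le \E\big[e^{\ip{q-m}{u}} \mid q \in R'\big] \le \frac{\gamma(R)}{\gamma(R')}\, \E\big[e^{\ip{q-m}{u}} \mid q \in R\big] \le \frac{\gamma(R)}{\gamma(R')}\, e^{\|u\|^2/2}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\epsilon \in (0,1]$. With probability at least $1 - e^{-d}$, the data are $(\sigma, B)$-spread with
\[
\sigma = (1+\epsilon)\sqrt{2\ln n/d}, \qquad B = 16\ln(5/\epsilon) + 32.
\]
\end{lemma}

\begin{proof}
Let $\Psi(u)$ be the Euclidean norm of the vector with entries $(\ip{u}{p_i} - \sqrt{2\ln n/d})_+$. This is a convex function of $u$. Fix a unit vector $u$, and let $Y_i$ be $\sqrt d$ times the $i$-th entry. By \eqref{eq:subg}, $P(Y_i > y) \le e^{-y^2/2}/n$ for $y \ge 0$, so
\[
\E\, e^{Y_i^2/4} \le 1 + \frac1n \int_0^\infty \frac y2\, e^{-y^2/4}\,dy = 1 + \frac1n .
\]
By independence $\E \exp(d\,\Psi(u)^2/4) \le e$, and hence $P(\Psi(u)^2 > B/4) \le e^{1 - dB/16}$.

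The unit sphere has an $\frac{\epsilon}{1+\epsilon}$-net with at most $(5/\epsilon)^d$ points. By a union bound, $\Psi^2 \le B/4$ on the whole net except with probability $e^{1-2d} \le e^{-d}$. The convex hull of the net contains the ball of radius $\frac{1}{1+\epsilon}$, since its support function is at least $\frac{1}{1+\epsilon}$ in every unit direction. So for every unit vector $m$,
\[
\sum_i e_i(m)^2 = (1+\epsilon)^2\, \Psi\left( \frac{m}{1+\epsilon} \right)^2 \le B,
\]
and \eqref{eq:spread} follows by scaling.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $d \ge 64\ln n$ and $1 \le \lambda \le \ln n$. Define $z$ by $Q(z) = \lambda/n$, and let
\[
\eta = 6\sqrt{\lambda/d} + 2\ln n/d, \qquad \tau = (1-\eta) z .
\]
Then $0 \le \tau \le \sqrt{2\ln n}$,
\[
Q(\tau) \le \frac{\lambda}{n}\, e^{4\eta\ln n}, \qquad\text{and}\qquad P\Big( \max_i \ip{q}{p_i} < \tau \Big) \le 3e^{-\lambda}.
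\]
\end{lemma}

\begin{proof}
We have $\eta < 1$ and $0 \le z \le \sqrt{2\ln n}$. This gives the first claim, and the second follows from \eqref{eq:hazard} and $z(z+1) \le 4\ln n$.

For the third, write $p_i = G_i/\|G_i\|$ with $G_i$ standard Gaussian. Put $Z_i = \ip{G_i}{q}/\|q\|$ and $V_i = \|G_i\|^2 - Z_i^2$. The variables $\|q\|^2 \sim \chi^2_d$, $Z_i \sim N(0,1)$, and $V_i \sim \chi^2_{d-1}$ are all independent. Let $j$ be the index maximizing $Z_j$. Then $P(Z_j < z) = (1 - \lambda/n)^n \le e^{-\lambda}$.

A $\chi^2_d$ variable exceeds $d + 2\sqrt{d\lambda} + 2\lambda$ with probability at most $e^{-\lambda}$, and falls below $d - 2\sqrt{d\lambda}$ with probability at most $e^{-\lambda}$ \cite[Lemma~1]{LaurentM2000}. So with probability at least $1 - 3e^{-\lambda}$ we have $Z_j \ge z$, $V_j \le d + 4\sqrt{d\lambda}$, and $\|q\|^2 \ge d - 2\sqrt{d\lambda}$. In that case
\[
\ip{q}{p_j} = \frac{\|q\| Z_j}{\sqrt{Z_j^2 + V_j}} \ge z \sqrt{\frac{d - 2\sqrt{d\lambda}}{z^2 + d + 4\sqrt{d\lambda}}} \ge z\sqrt{1-\eta} \ge \tau. \qedhere
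\]
\end{proof}

\end{document}
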